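# On the Dimension of Linear Rotation Representations

Claude

*Autonomous unpublished manuscript*

## Abstract

The widely used 6D rotation representation is a linear function of the rotation matrix. Its analogue for $SO(n)$, due to Zhou et al., has $n^2-n$ dimensions, which they reduce to $n^2-2n+2$ by nonlinear projections. We ask how small a representation can be if it stays linear. For $n\ge3$, we prove that every linear representation of $SO(n)$ has more than $n^2-5n/2$ dimensions, whatever the decoder. We then construct one with $n^2-2n+2$ dimensions for odd $n$ and $n^2-2n+3$ for even $n$. It has bi-Lipschitz distortion below 5 and a closed-form decoder, and for 3D rotations it is a linear 5D representation. Finally, we prove that a linear representation with distortion at most $C$ has at least $n^2-2n-\lceil 4C\ln(4C)\rceil$ dimensions. Hence, under any fixed distortion bound $C\ge5$, the optimal linear dimension is $n^2-2n+O(1)$.

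## 1. Introduction

A network that predicts a rotation must output it as a vector of real numbers. Zhou et al. [1] argued that this vector should depend continuously on the rotation, and gave two ways to arrange this. The first deletes one column of the rotation matrix. It is linear and has $n^2-n$ dimensions. The second applies stereographic projections and reaches $n^2-2n+2$ dimensions. For $n=3$, these are the 6D and 5D representations. The 5D one did worse in their point cloud experiment, and they suggested the nonlinear projection as the cause.

This raises two questions. Is nonlinearity needed to get below $n^2-n$? If not, how far can a linear map go? A pair of rotations has $n^2-n$ degrees of freedom, so a parameter count suggests that deleting a column is already optimal. On the other hand, $SO(n)$ has nonlinear continuous representations with about $n^2/2$ dimensions [3], so the non-embedding argument of [1] cannot exclude a saving of almost one half.

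We show that the possible saving is of order $n$. In Section 3, we reduce the problem to one about singular values. In Section 4.1, we prove lower bounds by using a Clifford algebra to turn a linear representation into an isomorphism of vector bundles over a projective space. In Section 4.2, we give a linear representation that matches the dimension of the nonlinear one in [1] for odd $n$, and exceeds it by one for even $n$. For $n\ge 3$, the results compare as follows.

| | Linear | Dimension |
|---|---|---|
| Column deletion [1] | yes | $n^2-n$ |
| Stereographic projections [1] | no | $n^2-2n+2$ |
| Theorem 2, distortion below 5 | yes | $n^2-2n+2$ ($n$ odd), $n^2-2n+3$ ($n$ even) |
| Theorem 1, distortion at most $C$ | yes | at least $n^2-2n-\lceil4C\ln(4C)\rceil$ |
| Theorem 1, any distortion | yes | more than $n^2-5n/2$ |

We thus obtain: 1) a lower bound showing that a linear representation can discard only $O(n)$ of the $n^2$ matrix dimensions; 2) a well-conditioned construction that discards about twice as many as column deletion, with an explicit decoder; 3) optimality of this construction, up to an additive constant, among linear representations of bounded distortion. Without a distortion bound, we locate the coefficient of $n$ only between $2$ and $5/2$.

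## 2. Related Work

We first discuss rotation representations in learning and in topology. We then turn to matrix recovery and to the sources of our tools.

**Rotations in neural networks.** We use the definition of continuous representation from Zhou et al. [1], who observed that $SO(3)$ needs five dimensions because it does not embed in $\mathbb R^4$. Xiang and Li [2] proved that a continuous network converting rotation matrices to quaternions or Euler angles must err by $180^\circ$ somewhere. Neither obstruction distinguishes linear from nonlinear maps.

**Embeddings of Lie groups.** Rees [3] embedded compact Lie groups in low codimension by combining an adjoint orbit with an orbit in a faithful representation; see also Walker and Wood [4]. A simple instance is
$$M\mapsto(MSM^T,\,Mv).$$
Here $S$ is skew-symmetric and block diagonal, with $\lfloor n/2\rfloor$ planar blocks of distinct positive frequencies, and $v$ has a nonzero component in each of these planes. A rotation that commutes with $S$ and fixes $v$ is the identity. So this quadratic map is a representation with $n(n+1)/2$ dimensions. We know of no earlier lower bound that separates linear representations from such maps. Theorem 1 shows that linearity costs asymptotically a factor of two.

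**Recovery from linear measurements.** Real recovery problems can beat the parameter count. Following Vinzant [5], Xu [6] found by computer 11 linear measurements that determine a $4\times4$ matrix of rank one, and six projections whose norms determine a vector of $\mathbb R^4$ up to sign. Through quaternion parametrizations, these examples imply that linear representations of $SO(4)$ in 11 dimensions and of $SO(3)$ in five dimensions exist. Our construction reaches these dimensions by one formula that works for every $n\ge 3$.

**Spaces of matrices.** Bounding the dimension of a matrix space by vector bundles goes back to Adams, Lax and Phillips [7, 8]. Causin [9] applied this method to a nonlinear odd map, the adjugate. The matrix pencil in Section 4.1 is, up to conventions, the one that Saunderson, Parrilo and Willsky [10] used to describe the convex hull of $SO(n)$. The new step is to evaluate this pencil on several odd functions of the same matrix. This gives commuting operators whose common kernel detects differences of rotations.

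## 3. Definition of Linear Representation

This section fixes notation, defines linear representations and their distortion, and describes which subspaces can be their kernels.

**Terminology.** Matrices carry the Frobenius norm, and $\sigma_1\ge\dots\ge\sigma_n$ are their singular values. A matrix is *paired* if each nonzero singular value has even multiplicity. A real vector is *balanced* if the multiset of its entries is unchanged by negation. We write $i$ for the imaginary unit and $*$ for the conjugate transpose.

**Motivating example: 2D rotations.** The multiples of differences of 2D rotations are the matrices $\left[\begin{smallmatrix}a&-b\\ b&a\end{smallmatrix}\right]$. A linear map is injective on $SO(2)$ exactly when its kernel meets this plane only at zero. Hence two dimensions are needed, and deleting a column is optimal. From now on we assume $n\ge3$, where the differences form a curved cone.

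**Linear representation.** In [1], a representation is a pair $(f,g)$ with $f(g(M))=M$ for all $M\in SO(n)$. We call it *linear*, of dimension $m$, if $g$ is the restriction of a linear map $\mathbb R^{n\times n}\to\mathbb R^m$. The decoder $f$ is unrestricted, so the only requirement is that $g$ be injective on $SO(n)$. Allowing affine maps changes nothing.

Let $L_+$ and $L_-$ be the supremum and infimum of $\|g(A)-g(B)\|/\|A-B\|$ over distinct rotations $A,B$. The *distortion* of $g$ is $L_+/L_-$.

**Connection with neural networks.** The least linear dimension is the width of the narrowest linear layer through which a rotation matrix can pass without loss of information. Distortion measures how faithfully a Euclidean loss on the output of that layer reflects the error in the rotation.

**Connection with singular values.** Put
$$\Delta=\{t(A-B): t\in\mathbb R,\ A,B\in SO(n)\}.$$
A linear map $g$ is injective on $SO(n)$ if and only if $\ker g\cap\Delta=\{0\}$.

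**Lemma 1.** *A matrix $X$ lies in $\Delta$ if and only if it is paired and $\det X\ge0$.*

*Proof.* Both conditions are invariant under nonzero scaling and under left or right multiplication by rotations. For necessity, it therefore suffices to consider $A-I$, where $A$ is block diagonal with planar rotations $R(\theta_j)$, followed by an entry $1$ if $n$ is odd. Each $R(\theta_j)-I$ is a scalar multiple of a planar rotation, which gives the claim.

Conversely, a paired matrix with nonnegative determinant has a singular value decomposition with both orthogonal factors in $SO(n)$. After scaling, the diagonal factor consists of blocks $2\cos(\theta_j)I_2=R(\theta_j)-R(\pi-\theta_j)$, followed by $0=1-1$ if $n$ is odd. ∎

Every matrix can be written as
$$X=U\operatorname{diag}(x)V^T,\qquad U,V\in SO(n),\quad x\in\mathbb R^n. \tag{1}$$
A *signed spectrum* of $X$ is a vector $y=(t_1x_1,\dots,t_nx_n)$ obtained from such a decomposition, where $t_j=\pm1$ and $\prod_jt_j=(-1)^{\lfloor n/2\rfloor}$.

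**Lemma 2.** *If $X$ has a balanced signed spectrum $y$, then $X\in\Delta$.*

*Proof.* The singular values are the $|y_j|$, so $X$ is paired. If $n$ is odd, then $\det X=0$. If $n$ is even, the entries of $y$ form $n/2$ opposite pairs, so $\det X=(-1)^{n/2}\prod_jy_j\ge0$. ∎

## 4. Linear Representation Analysis

We first show which dimensions are impossible, and then construct representations close to that limit.

### 4.1 Lower Bounds

**Theorem 1.** *Let $n\ge3$, and let $g$ be a linear representation of $SO(n)$ of dimension $m$.*

*(a) If every matrix in $\ker g$ has rank at most $p$, where $1\le p\le n$, then*
$$m\ge n^2-2n-2\lfloor(p-1)/4\rfloor .$$
*Taking $p=n$ gives $m>n^2-5n/2$ for every linear representation.*

*(b) If $g$ has distortion at most $C$, then $m\ge n^2-2n-\lceil4C\ln(4C)\rceil$.*

Both parts rest on a statement of Borsuk–Ulam type. Beyond the first $2n$ dimensions of a matrix space, each further dimension lets us impose one more odd equation on a signed spectrum.

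**Lemma 3.** *Let $\varphi_1,\dots,\varphi_r:\mathbb R\to\mathbb R$ be odd and continuous, with $r\ge1$. Let $K\subset\mathbb R^{n\times n}$ be a subspace with $\dim K>2n+2\lfloor(r-1)/2\rfloor$. Then some $X\in K$ with $\|X\|=1$ has a signed spectrum $y$ such that*
$$\sum_{j=1}^n\varphi_l(y_j)=0\qquad(l=1,\dots,r). \tag{2}$$

*Proof.* We realize the sums in (2) as joint eigenvalues of commuting operators, and then show that these operators have a common kernel somewhere.

*Step 1: a linear pencil.* Take the real Clifford algebra with anticommuting generators $e_1,\dots,e_n$ and $e_j^2=1$. Declare the monomials $e_I$, for $I\subset\{1,\dots,n\}$, to be orthonormal. Left and right multiplication by a unit vector of $\mathbb R^n$ are then isometries. Let $E$ be the span of the $e_I$ with $|I|\equiv\lfloor n/2\rfloor\pmod 2$, so that $\dim E=2^{n-1}$. Define an operator on $E$ by
$$T(X)\xi=(-1)^{\lfloor n/2\rfloor}\sum_{a,b}X_{ab}\,e_a\,\xi\,e_b .$$

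Given (1), lift $U,V$ to $\tilde U,\tilde V\in\mathrm{Spin}(n)$. These are products of an even number of unit vectors, with $\tilde Ue_j\tilde U^{-1}=Ue_j$ and $\tilde Ve_j\tilde V^{-1}=Ve_j$. The elements $\xi_I=\tilde Ue_I\tilde V^{-1}$, for $e_I\in E$, form an orthonormal basis of $E$.

Put $t_j=-1$ for $j\in I$ and $t_j=1$ otherwise. Since $e_je_Ie_j=(-1)^{|I|}t_je_I$, we get
$$T(X)\xi_I=(-1)^{\lfloor n/2\rfloor}\sum_jx_j\,\tilde Ue_je_Ie_j\tilde V^{-1}=\Big(\sum_jt_jx_j\Big)\xi_I. \tag{3}$$
The parity of $|I|$ makes $(t_jx_j)_j$ a signed spectrum of $X$.

*Step 2: commuting operators.* For an odd continuous function $\varphi$, set
$$\varphi(X)=U\operatorname{diag}(\varphi(x_1),\dots,\varphi(x_n))V^T.$$
If $\varphi(s)=s\,\psi(s^2)$ for a polynomial $\psi$, this equals $X\psi(X^TX)$. Odd polynomials approximate any odd continuous function uniformly on bounded intervals. Hence $\varphi(X)$ is always independent of the decomposition, and is continuous and odd in $X$.

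Let $T_l(X)=T(\varphi_l(X))$. By (3), all the $T_l(X)$ are diagonal in the same orthonormal basis $\xi_I$, so they are symmetric and commute. The eigenvalue of $T_l(X)$ on $\xi_I$ is
$$\sum_jt_j\varphi_l(x_j)=\sum_j\varphi_l(t_jx_j).$$
Suppose the conclusion of the lemma fails. Then $\sum_lT_l(X)^2$ is positive definite for every $X$ in the unit sphere $S(K)$.

*Step 3: an odd family of invertible matrices.* Let $h=\lfloor(r-1)/2\rfloor$. Tensor products of Pauli matrices give $2h+1\ge r-1$ anticommuting Hermitian matrices $\gamma_l$ of size $2^h$, with $\gamma_l^2=I$. Define
$$\Phi(X)=\sum_{l<r}T_l(X)\otimes\gamma_l+i\,T_r(X)\otimes I .$$
All cross terms in $\Phi^*\Phi$ cancel, leaving $\Phi^*\Phi=\sum_lT_l^2\otimes I$. Thus $\Phi$ is a continuous odd map from $S(K)$ to $GL_d(\mathbb C)$, where $d=2^{n-1+h}$.

*Step 4: the obstruction.* Let $\kappa=\dim K$. Over $S(K)/\pm\,=\mathbb RP^{\kappa-1}$, consider the complexified tautological line bundle
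$$\Lambda=(S(K)\times\mathbb C)\big/\big((X,z)\sim(-X,-z)\big).$$
The map $([X],z)\mapsto[X,\Phi(X)z]$ is an isomorphism from the trivial bundle of rank $d$ to $\Lambda^{\oplus d}$. Hence $d([\Lambda]-1)=0$ in complex K-theory.

Adams [7, Theorem 7.3] proved that $\widetilde K(\mathbb RP^{\kappa-1})$ is cyclic of order $2^{\lfloor(\kappa-1)/2\rfloor}$, generated by $[\Lambda]-1$. Therefore $\lfloor(\kappa-1)/2\rfloor\le n-1+h$. This means $\kappa\le2n+2h$, contrary to the hypothesis. ∎

**Proof of Theorem 1(a).** Take $r=\lceil p/2\rceil$ and $\varphi_l(s)=s^{2l-1}$. Then $\lfloor(r-1)/2\rfloor=\lfloor(p-1)/4\rfloor$. If the bound fails, Lemma 3 applies to $\ker g$, whose dimension is at least $n^2-m$. It gives a unit matrix $X\in\ker g$ and a signed spectrum $y$ whose odd power sums vanish up to degree $p$.

At most $p$ entries of $y$ are nonzero. Delete zeros until $p$ entries remain. By Newton's identities and induction, all odd elementary symmetric functions of these entries vanish. The monic polynomial with these roots is therefore even or odd, so $y$ is balanced. Lemma 2 gives $X\in\Delta$, contradicting injectivity. ∎

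**Bounded distortion.** The preceding proof uses up to $\lceil n/2\rceil$ equations to pair the singular values exactly. To contradict a distortion bound, it is enough to pair them approximately, and the number of equations needed for that does not depend on $n$. Appendix A carries this out and proves Theorem 1(b).

### 4.2 Linear Representations

Column deletion works because its nonzero kernel elements have rank one, so they cannot be paired. We enlarge the kernel by a family of rank two matrices with unequal singular values. Keeping one entry of the deleted column prevents the two families from combining into a paired matrix.

**A representation for the $n$ dimensional rotations.** Let $k=\lfloor(n-1)/2\rfloor$. Read the first $2k$ entries in row $j$ of $M$ as a complex vector
$$z_j=(M_{j,1}+iM_{j,2},\ \dots,\ M_{j,2k-1}+iM_{j,2k})^T\in\mathbb C^k .$$
The vector $g_{\rm L}(M)$ consists of:

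1. the entries in the first $n-1$ columns, except those belonging to $z_1$ and $z_2$;
2. the real and imaginary parts of $(2z_2-iz_1)/\sqrt5$;
3. the entry $M_{2,n}$.

Its dimension is $\big(n(n-1)-4k\big)+2k+1$.

**Theorem 2.** *For $n\ge3$, the map $g_{\rm L}$ is a linear representation of $SO(n)$. Its dimension is $n^2-2n+2$ for odd $n$ and $n^2-2n+3$ for even $n$. Its distortion is at most $\sqrt{45/2}<5$.*

*Proof.* Let $X$ be a nonzero element of the kernel. Its last column $c$ has $c_2=0$. In its other columns, only the entries of $z_1$ and $z_2=iz_1/2$ can be nonzero. As real vectors, $z_1$ and $z_2$ are orthogonal. With $s=\|z_1\|$, we obtain
$$XX^T=\operatorname{diag}(s^2,s^2/4,0,\dots,0)+cc^T .$$
The vector $e_2$ has eigenvalue $s^2/4$. On $e_2^\perp$, the matrix is $s^2e_1e_1^T+cc^T$, which has rank at most two. By interlacing, the singular values of $X$ are $\alpha$, $\beta$, $s/2$ and zeros, where $\alpha\ge s\ge\beta\ge0$. In particular, $\|X\|^2\le9\alpha^2/4$.

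Put $D=(\sigma_1-\sigma_2)^2+\sigma_3^2$, evaluated at $X$. There are two cases.

- If $\beta\ge s/2$, then $D\ge(\alpha-s)^2+s^2/4\ge\alpha^2/5$.
- If $\beta<s/2$, then $D\ge(\alpha-s/2)^2\ge\alpha^2/4$.

Every $Y\in\Delta$ has $\sigma_1(Y)=\sigma_2(Y)$ and $\sigma_3(Y)=\sigma_4(Y)$, where we set $\sigma_4=0$ if $n=3$. Mirsky's inequality [11] states that $\|X-Y\|^2\ge\sum_j(\sigma_j(X)-\sigma_j(Y))^2$. Since $\sigma_4(X)=0$, it gives
$$\|X-Y\|^2\ge D/2\ge\tfrac2{45}\|X\|^2 .$$

The set $\Delta$ is closed under real scaling. So the angle between any line in $\ker g_{\rm L}$ and any line in $\Delta$ has sine at least $\sqrt{2/45}$. The coordinates of $g_{\rm L}$ are orthonormal linear functionals, so $\|g_{\rm L}(Y)\|$ is the distance from $Y$ to the kernel. Thus
$$\sqrt{2/45}\,\|Y\|\le\|g_{\rm L}(Y)\|\le\|Y\|\qquad(Y\in\Delta).\qquad∎$$

**Optimality.** By Theorems 1(b) and 2, for each fixed $C\ge5$, the least dimension of a linear representation with distortion at most $C$ is $n^2-2n+O(1)$. For $C=5$, it lies between $n^2-2n-60$ and $n^2-2n+3$. It remains $n^2-(2+o(1))n$ if the bound $C\ge 5$ grows as $o(n/\log n)$.

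Theorem 1(a) also covers linear representations, of any distortion, that keep every entry outside a total of four rows and columns. Their kernel elements have rank at most four, so they need at least $n^2-2n$ dimensions.

**Linear 5D representation for the 3D rotations.** For $n=3$, the construction reads
$$g_{\rm L}(M)=\Big(M_{31},\ M_{32},\ \frac{2M_{21}+M_{12}}{\sqrt5},\ \frac{2M_{22}-M_{11}}{\sqrt5},\ M_{23}\Big).$$
Five is the least dimension of any continuous representation of $SO(3)$ [1].

**Mapping back to the rotations.** A network's output will not lie exactly on $g_{\rm L}(SO(n))$, so [1] recommends a decoder that is defined almost everywhere. Appendix B gives one. It solves a linear least squares problem in $2k$ real unknowns, which means two unknowns when $n=3$, and then applies the Gram–Schmidt decoder of [1].

**Other groups: $O(n)$ and similarity transforms.** The lower bounds also hold for $O(n)$ and for the matrix parts $\alpha A$ of similarities, where $\alpha>0$ and $A\in O(n)$, since these sets contain $SO(n)$. For $n\ge5$, both sets have a linear representation with at most $n^2-2n+6$ dimensions, as we now show.

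The singular values of $\alpha A-\beta B$ are $|\alpha-\beta\zeta|$, where $\zeta$ runs over the eigenvalues of $A^TB$. Nonreal eigenvalues occur in conjugate pairs, and $\zeta=\pm1$ give the extreme values. So every singular value other than the largest and the smallest has even multiplicity.

Let $K$ consist of the matrices $\left[\begin{smallmatrix}0&F\\ G&0\end{smallmatrix}\right]$, where $F$ has the two rows $\lambda,\ i\lambda/2$ and $G$ has the two columns $\mu,\ i\mu/3$. Here $\lambda,\mu\in\mathbb C^{\lfloor n/2\rfloor-1}$ are read as real vectors, padded with a zero to length $n-2$ if $n$ is odd. Then $\dim K\ge2n-6$.

A nonzero element of $K$ has singular values $s,s/2,t,t/3$ and at least one further zero, where $s=\|\lambda\|$ and $t=\|\mu\|$. Its rank is even, so if it equalled $\alpha A-\beta B$ it would be paired. This forces $\{s,s/2\}=\{t,t/3\}$, which is impossible. Projection onto $K^\perp$ is therefore the required representation.

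## 5. Conclusion

Linear maps can do essentially as well as the stereographic construction of Zhou et al. At bounded distortion, they cannot beat it by more than a constant number of dimensions. At any distortion, they cannot beat it by more than $n/2+2$, although quadratic maps nearly halve the dimension for large $n$. We have not determined whether badly conditioned linear maps can raise the coefficient of $n$ above $2$. We also make no empirical claim: the training behavior of the linear 5D representation remains to be tested.

## A. Proof of the Lower Bound for Bounded Distortion

We show that a large subspace comes close to $\Delta$, and then convert this into a bound on distortion.

**Lemma 4.** *Let $0<\tau\le1/4$, and let $K\subset\mathbb R^{n\times n}$ be a subspace with $\dim K>2n+\lceil\tau^{-1}\ln\tau^{-1}\rceil$. Then there are $X\in K$ and $Y\in\Delta$ with $\|X\|=1$ and $\|X-Y\|<2\tau$.*

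*Proof.* Put $\rho=e^{-\tau}$ and $r=1+\lceil\tau^{-1}\ln\tau^{-1}\rceil$, so that $\rho^{r-1}\le\tau$. For $l=1,\dots,r$, let $\varphi_l$ be the odd function whose value at $s\ge0$ is the length of $[0,s]\cap[\rho^l,\rho^{l-1}]$. Lemma 3 gives a unit matrix $X\in K$ and a signed spectrum $y$ with
$$\int_{\rho^l}^{\rho^{l-1}}\big(\#\{j:y_j>\theta\}-\#\{j:-y_j>\theta\}\big)\,d\theta=0\qquad(1\le l\le r). \tag{4}$$

Label the entries so that $y_1\ge\dots\ge y_n$. Let $b_j=-y_{n+1-j}$, which is the decreasing rearrangement of $-y$. Put $\mu_j=\max(y_j,b_j)$ and $\nu_j=\min(y_j,b_j)$. For $1\le l\le r$,
$$\mu_j\ge\rho^{l-1}\quad\Longrightarrow\quad\nu_j>\rho^l. \tag{5}$$
Otherwise, throughout the open interval in (4), one count would be at least $j$ and the other at most $j-1$. The integral could then not vanish.

*Large entries.* The indices with $\mu_j\ge\rho^{r-1}$ form an initial segment $1,\dots,J$, possibly empty. For $j\le J$, choose the least $l\ge1$ with $\rho^{l-1}\le\mu_j$. Then $l\le r$. Also $\mu_j\le\rho^{l-2}$, by minimality if $l\ge2$ and by $\mu_j\le1$ if $l=1$. So (5) gives $\nu_j>\rho^2\mu_j>0$.

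Thus the first $J$ entries of $y$ are positive and the last $J$ are negative. In particular, $2J\le n$ and $\sum_{j\le J}\mu_j^2\le1$. For each $j\le J$, replace $y_j$ and $y_{n+1-j}$ by $\pm(y_j+b_j)/2$. The squared change is
$$\tfrac12\sum_{j\le J}(\mu_j-\nu_j)^2\le\tfrac12(1-\rho^2)^2<2\tau^2 .$$

*Small entries.* If any entries remain, they lie between $-b_{J+1}$ and $y_{J+1}$, so their absolute values are below $\tau$. Sort these absolute values as $a_1\ge\dots\ge a_s$. Set the last one to zero if $s$ is odd, and the last two if $s$ is even. Among the others, lower each $a_{2j-1}$ to $a_{2j}$, keeping the signs of the entries.

The changes in odd positions are nonnegative and sum to at most $a_1$, by telescoping. At most one even position changes, and by at most $a_1$. The squared change is therefore at most $2\tau^2$.

Let $y'$ be the resulting vector, in the original order. Define $Y=U\operatorname{diag}(t_jy'_j)V^T$, using the $U,V,t$ that produced $y$. Then $\|X-Y\|=\|y-y'\|<2\tau$. If there were no small entries, $y'$ is balanced, and $Y\in\Delta$ by Lemma 2. Otherwise $Y$ is paired and singular, and $Y\in\Delta$ by Lemma 1. ∎

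**Lemma 5.** *For $n\ge3$, a linear representation $g$ has operator norm at most $2L_+$.*

*Proof.* Write $X$ as in (1). Split $x$ into two vectors with disjoint supports. For even $n$, use the first $n-2$ and the last two coordinates. For odd $n$, use the first $n-1$ coordinates and the last one. Each part is supported on a union of disjoint coordinate pairs that omits at least one coordinate.

Split each part again by applying
$$(a,b)=\tfrac{a+b}2(1,1)+\tfrac{a-b}2(1,-1)$$
to all its pairs. This expresses $X$ as a sum of four paired singular matrices $X_j$, with $\sum_j\|X_j\|^2=\|X\|^2$. They lie in $\Delta$, so $\|g(X)\|\le L_+\sum_j\|X_j\|\le2L_+\|X\|$. ∎

**Proof of Theorem 1(b).** Suppose the bound fails, and apply Lemma 4 to $\ker g$ with $\tau=1/(4C)$. The resulting $Y$ is nonzero, and its angle with $X$ has sine below $2\tau$. Hence the unit matrix $\hat Y=Y/\|Y\|\in\Delta$ is at distance less than $2\tau$ from $\ker g$. By Lemma 5,
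$$L_-\le\|g(\hat Y)\|<4\tau L_+=L_+/C,$$
which contradicts the distortion bound. ∎

## B. A Closed-Form Decoder

**Definition of $f_{\rm L}$.** In the notation of Section 4.2, put
$$q=(2z_2-iz_1)/3,\qquad w=(2z_1+iz_2)/3.$$
Then $z_1=2w-iq$ and $z_2=2q+iw$. The vector $g_{\rm L}(M)$ determines $q$ and $z_3,\dots,z_n$. So only $w$ is missing from the matrix $N=N(w)$ formed by the first $n-1$ columns of $M$.

Orthonormality of the columns gives $\sum_jz_jz_j^T=0$ and $\sum_jz_jz_j^*=2I$. Direct expansion gives
$$z_1z_1^T+z_2z_2^T=3(ww^T+qq^T),$$
$$z_1z_1^*+z_2z_2^*=5(ww^*+qq^*)+4i(wq^*-qw^*).$$
From any input vector, we can compute
$$Z=-qq^T-\tfrac13\sum_{j\ge3}z_jz_j^T,\qquad W=Z\bar Z/\|Z\|,$$
with $W=0$ when $Z=0$. When the input is $g_{\rm L}(M)$ for a rotation $M$, these equal $ww^T$ and $ww^*$.

Let $N'(w)$ be $N(w)$ without its second row. The true $w$ then satisfies
$$Z\bar w-\|Z\|\,w=0, \tag{6}$$
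$$4i(wq^*-qw^*)=2I-\sum_{j\ge3}z_jz_j^*-5(W+qq^*), \tag{7}$$
$$(-1)^n\det N'(w)=M_{2,n}. \tag{8}$$
Equation (8) holds because each entry of a rotation equals its cofactor. For even $n$, we also use orthogonality to column $n-1$, all of whose entries are known:
$$M_{1,n-1}(2w-iq)+M_{2,n-1}(2q+iw)+\sum_{j\ge3}M_{j,n-1}z_j=0. \tag{9}$$

All these equations are affine in the real and imaginary parts of $w$. For (8), this is because only one row of $N'$ depends on $w$. The decoder $f_{\rm L}$ takes their least squares solution, applies Gram–Schmidt to the columns of $N(w)$, and completes the result to a rotation as in [1]. It is defined whenever both the linear system and $N(w)$ have full column rank.

**Proof that $f_{\rm L}(g_{\rm L}(M))=M$ for all $M\in SO(n)$.** The true $w$ solves the system, so it suffices to prove uniqueness. Suppose that a unit vector $h\in\mathbb C^k$ solves the homogeneous system.

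Equation (6) gives $(w^T\bar h)w=\|w\|^2h$, which implies $w=\lambda h$ with $\lambda$ real. Equation (7) gives $hq^*=qh^*$, so $q=\mu h$ with $\mu$ real. For even $n$, equation (9) gives $2M_{1,n-1}+iM_{2,n-1}=0$, so both of these entries vanish.

Regard $h$ and $h'=ih$ as orthonormal vectors of $\mathbb R^{n-1}$, padded with a zero if $n$ is even. The rows $r_j$ of $N$ then satisfy
$$r_1=2\lambda h-\mu h',\qquad r_2=2\mu h+\lambda h'.$$
The Gram matrix of $r_1,r_2$ has eigenvalues $4(\lambda^2+\mu^2)$ and $\lambda^2+\mu^2$. It also equals $I_2-aa^T$ for $a=(M_{1,n},M_{2,n})^T$, so its largest eigenvalue is $1$. Hence $\lambda^2+\mu^2=1/4$, and
$$r_1r_1^T+r_2r_2^T=hh^T+\tfrac14h'h'^T.$$

Let $B$ be the square matrix with rows $h,r_3,\dots,r_n$. From $N^TN=I$ we get $B^TB=I-\frac14h'h'^T$, so $B$ is invertible. But the homogeneous form of (8) says that $2\det B=0$. This contradiction proves uniqueness. ∎

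**Proof that $f_{\rm L}$ is continuous and defined almost everywhere.** The system depends continuously on the input, including at $Z=0$, since $\|W\|\le\|Z\|$. The domain of $f_{\rm L}$ is therefore open, and $f_{\rm L}$ is continuous on it. By the previous proof, the domain contains $g_{\rm L}(SO(n))$.

The matrix $Z$ is a nonzero complex polynomial in $q,z_3,\dots,z_n$. So the set of inputs with $Z\ne0$ is open, connected and of full measure. On this set the system depends real-analytically on the input. After clearing denominators, each of the two rank conditions says that an analytic Gram determinant is nonzero. Neither determinant vanishes identically, because the domain is open and nonempty. Their zero sets thus have measure zero. ∎
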